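# Hierarchical MPC for slowly coupled subsystems with near-centralized robust feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-level Model Predictive Control (MPC) is studied for the finite operation of coupled linear subsystems with polytopic constraints. Each subsystem is affected by its own bounded, locally measured disturbance, and controllers exchange information only at upper-level updates. The upper-level controller assigns to each lower-level controller an adjustable tube that bounds its influence on the system. Recursive feasibility and robust constraint satisfaction are proven for arbitrary linear coupling. The hierarchy is then compared with all centralized causal controllers, including nonlinear ones. Suppose that the fast local dynamics are stabilized and that subsystems interact through slow states, up to a fast coupling of size $\chi$. For a fixed operating duration and bounded gains, the hierarchy is feasible whenever a centralized controller satisfies the constraints with a margin of order $\sqrt{\Delta t_0\log n}+\nu^{-1/2}+\chi$. Here $n$ is the number of states and $\Delta t_0$ is the upper-level period, which contains $\nu$ time steps. For sufficiently large $n$, no controller that communicates at this rate can improve the order of the first term. The control problems have linear constraints but can be exponentially large.

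## 1 Introduction

Hierarchical MPC divides the control of a large system between a slow coordinating controller and fast subsystem controllers [2]. Between two updates of the coordinator, each subsystem controller acts without knowing what has happened elsewhere. Recursive feasibility shows that such a hierarchy keeps working once it has started. It does not show from which initial conditions the hierarchy can start, or how much is lost relative to a controller that sees every state at every time step.

The closest earlier result is that of Raghuraman and Koeln [1], whose upper-level controller optimizes tubes that bound the deviations of the lower-level controllers from a nominal plan. Their Theorem 1 gives recursive feasibility and constraint satisfaction for any number of coupled subsystems. It assumes no exogenous disturbance, a stabilizing block-diagonal gain, and feasibility of the first upper-level problem. The last assumption is not related there to the feasibility of the control task itself. If disturbances are added to their robust positive invariant (RPI) set, this assumption can fail at every update rate, even when a centralized controller has a fixed positive margin (Appendix A.2).

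Other formulations address different parts of the problem. The multi-rate scheme in [3] provides convergence and input constraint satisfaction for interconnected systems. The hierarchies in [4, 5] guarantee state constraints with one controller per level. The bilevel controller in [6] reproduces centralized MPC, with a single lower-level controller that measures the full state. Assume-guarantee contracts [7, 8] give convex sufficient conditions for robust decentralized control. To the author's knowledge, no earlier result bounds the loss of robust feasibility caused by slow coordination relative to arbitrary centralized policies.

The controller used here combines known ingredients: periodic information sharing [9], allocation of constraint right-hand sides [10], waysets [4], and min-max MPC over disturbance vertices [11]. The main work is the comparison with centralized control. It is made for fast subsystems connected through slow dynamics, a structure taken from multimodeling [12]; related averaging results for games appear in [13]. The proof builds on control with a guide [14] and on Blackwell's approachability argument [15] with an exponential potential [16]. Each lower-level controller simulates the centralized policy using its own true disturbance and fictitious disturbances for the other subsystems. Although these simulations disagree, they can be chosen so that the slow states stay close to a single centralized trajectory.

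This paper makes three contributions: (1) the guarantee of [1] is extended to systems with disturbances, without a stabilizability assumption, under an initial condition that is necessary and sufficient within a stated class of hierarchical policies; (2) for slowly coupled subsystems, this condition is shown to follow from centralized robust feasibility with an explicit margin; and (3) the term $\sqrt{\Delta t_0\log n}$ in this margin is shown to be optimal for large systems. These results concern feasibility and communication. The computational economy of [1] is not retained (Appendix A.1).

## 2 Notation

Bold symbols denote system vectors, such as $\mathbf x=[x_i]$, and $\Pi_i$ is the matrix with $x_i=\Pi_i\mathbf x$. For time indices, $[a,b]$ is the set of integers from $a$ to $b$. A prediction for time $j$ made at time $k$ has the argument $(j|k)$. Vector inequalities hold entrywise. The symbol $\|\cdot\|$ denotes the $\infty$-norm or its induced matrix norm, and $\mathcal B$ is the unit ball of this norm. The Euclidean norm is $\|\cdot\|_2$, and $\oplus$ is the Minkowski sum.

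## 3 Problem Formulation

The subsystems $\mathbf S_i$, $i\in\mathcal N=[1,M]$, have $n$ states in total and obey
$$
x_i(k+1)=\sum_{j\in\mathcal N}\big(A_{ij}x_j(k)+B_{ij}u_j(k)\big)+w_i(k),\qquad w_i(k)\in\mathcal W_i. \tag{1}
$$
A subsystem may have no input. With $y_i=(x_i,u_i)$, the constraints are
$$
y_i(k)\in\mathcal Y_i=\mathcal X_i\times\mathcal U_i\quad\text{for }k\in[0,k_F-1],\qquad x_i(k_F)\in\mathcal T_i\subseteq\mathcal X_i. \tag{2}
$$
The products of these sets over $i$ are written $\mathcal W,\mathcal X,\mathcal Y,\mathcal T$.

**Assumption 1.** The sets $\mathcal X_i,\mathcal U_i,\mathcal T_i,\mathcal W_i$ are nonempty compact convex polytopes. Every sequence in $\mathcal W$ can occur, and the controller of $\mathbf S_i$ knows $w_i(k)$ at time $k+1$.

Let $\mathcal V_i$ be the vertex set of $\mathcal W_i$ and let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_M$. A disturbance sequence with values in $\mathcal V$, or in $\mathcal V_i$, is called a *vertex sequence*.

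**Assumption 2.** The time step is $\Delta t$ and the upper-level period is $\Delta t_0=\nu\Delta t$. Operation ends at $t_F=k_F\Delta t=N_0\Delta t_0$, where $\nu$ and $N_0$ are positive integers.

Period $q\in[0,N_0-1]$ consists of the time steps $I_q=[q\nu,(q+1)\nu-1]$. Fix any gain $K=\operatorname{diag}(K_i)$, possibly zero, and write
$$
u_i(k)=K_ix_i(k)+v_i(k). \tag{3}
$$
Substitution into (1) defines the matrices in
$$
\mathbf x(k+1)=A_K\mathbf x(k)+\sum_i\big(B_iv_i(k)+\Pi_i^\top w_i(k)\big),\qquad
\mathbf y(k)=C_K\mathbf x(k)+\sum_iD_iv_i(k). \tag{4}
$$

**Definition 1.** Fix $\mathbf x(0)$.

- A *centralized policy* specifies $\mathbf v(k)$ as an arbitrary function of $\mathbf w(0),\dots,\mathbf w(k-1)$.
- The policy is *hierarchical* if, for $k\in I_q$, the input $v_i(k)$ depends only on the values of $\mathbf w$ before time $q\nu$ and the values of $w_i$ before time $k$.
- The policy *has margin* $\varepsilon\ge0$ if every disturbance sequence gives $\mathbf y(k)\oplus\varepsilon\mathcal B\subseteq\mathcal Y$ for $k<k_F$ and $\mathbf x(k_F)\oplus\varepsilon\mathcal B\subseteq\mathcal T$.

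Every causal state feedback defines a centralized policy, whether or not it is linear or continuous. The next assumption is needed only for the comparison with centralized policies.

**Assumption 3.** The variables are scaled so that $\mathcal Y\subseteq\mathcal B$. The states split into slow and fast parts, $x_i=(s_i,f_i)$, with $w_i=(w_i^s,w_i^f)$ and
$$
\mathbf s(k+1)=\mathbf s(k)+\Delta t\,F\mathbf y(k)+\mathbf w^s(k), \tag{5a}
$$
$$
f_i(k+1)=A_i^ff_i(k)+B_i^fu_i(k)+G_i\mathbf s(k)+E_i\mathbf y(k)+w_i^f(k). \tag{5b}
$$
The gain acts on the fast states, $K_ix_i=K_i^ff_i$. There are constants $\beta\ge1$ and $\chi\ge0$ such that, for all $i$ and all $\mathbf w\in\mathcal W$,
$$
\|F\|,\ \|G_i\|,\ \|K_i^f\|\le\beta,\qquad
\sum_{j\ge0}\|(A_i^f+B_i^fK_i^f)^j\|\le\beta,\qquad
\|\mathbf w^s\|\le\beta\Delta t,\qquad \|E_i\|\le\chi.
$$

Every state and input may drive every slow state, and the slow dynamics may be unstable. No small-gain condition is placed on $F$ or $G_i$. Only the direct fast coupling $\chi$ will need to be small.

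## 4 Hierarchical Control

The hierarchy has an upper-level controller $\mathbf C_0$ and one lower-level controller $\mathbf C_i$ per subsystem. During period $q$, controller $\mathbf C_i$ computes the response $\mathbf z^i\in\mathbb R^n$ of the system to its own input and disturbance:
$$
\mathbf z^i(q\nu)=0,\qquad \mathbf z^i(k+1)=A_K\mathbf z^i(k)+B_iv_i(k)+\Pi_i^\top w_i(k). \tag{6}
$$
By linearity,
$$
\mathbf x(k)=A_K^{k-q\nu}\mathbf x(q\nu)+\sum_i\mathbf z^i(k),\qquad k\in[q\nu,(q+1)\nu], \tag{7}
$$
where $\mathbf z^i((q+1)\nu)$ means the value before the next reset.

Write $\mathcal Y=\{\mathbf y:H\mathbf y\le h\}$. Waysets $\mathcal R_q=\{\mathbf x:H_q\mathbf x\le h_q\}$ are defined below by backward recursion from $\mathcal R_{N_0}=\mathcal T$. The tube of $\mathbf C_i$ in period $q$ is described by the vector $\delta_i=(\{\delta_i(j)\}_{j\in I_q},\delta_i^F)$, whose entries may have either sign.

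At time $q\nu$, controller $\mathbf C_0$ solves the problem $\mathbf P_0(\mathbf x(q\nu))$. It minimizes a chosen objective over $\delta_1,\dots,\delta_M$ subject to
$$
HC_KA_K^{j-q\nu}\mathbf x(q\nu)+\sum_i\delta_i(j)\le h,\qquad j\in I_q, \tag{8a}
$$
$$
H_{q+1}A_K^{\nu}\mathbf x(q\nu)+\sum_i\delta_i^F\le h_{q+1}, \tag{8b}
$$
$$
\delta_i\in\mathcal D_i(q),\qquad i\in\mathcal N. \tag{8c}
$$
The set $\mathcal D_i(q)$, also defined below, contains the tubes that $\mathbf C_i$ is able to respect.

At time $k\in I_q$, controller $\mathbf C_i$ solves the problem $\mathbf P_i(\mathbf z^i(k))$. Its variables form an input tree: for each $j\in I_q$ with $j\ge k$, there is one input $v_i(j|k)$ for each vertex sequence $w_i(k),\dots,w_i(j-1)$. A chosen local objective is minimized subject to the following constraints, along every vertex sequence and for all such $j$:
$$
\mathbf z^i(k|k)=\mathbf z^i(k),\qquad
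\mathbf z^i(j+1|k)=A_K\mathbf z^i(j|k)+B_iv_i(j|k)+\Pi_i^\top w_i(j), \tag{9a}
$$
$$
H\big(C_K\mathbf z^i(j|k)+D_iv_i(j|k)\big)\le\delta_i(j), \tag{9b}
$$
$$
H_{q+1}\mathbf z^i((q+1)\nu|k)\le\delta_i^F. \tag{9c}
$$

Given $\mathcal R_{q+1}$, let $\mathcal D_i(q)$ be the set of $\delta_i$ for which (9) is feasible at $k=q\nu$ with $\mathbf z^i(k)=0$. Then let $\mathcal R_q$ be the set of states for which (8) is feasible. Both are projections of polyhedra and hence polyhedra, so the recursion is well defined. The objectives play no role in the analysis, and any feasible solutions may be used.

**Algorithm 1.** For $q=0,\dots,N_0-1$:

1. $\mathbf C_0$ measures $\mathbf x(q\nu)$, solves (8), and sends $\delta_i$ to $\mathbf C_i$. Each $\mathbf C_i$ resets $\mathbf z^i$ to zero.
2. At each $k\in I_q$, the controllers $\mathbf C_i$ solve (9) in parallel and apply (3) with $v_i(k)=v_i(k|k)$. Each then measures $w_i(k)$ and updates (6).

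## 5 Guide Trajectories and Error Propagation

This section converts a centralized policy into a hierarchical one and bounds the resulting error. The construction is used only in the analysis, and Algorithm 1 does not need to know the centralized policy. The first lemma supplies the fictitious disturbances.

**Lemma 1.** *Let $J_1,\dots,J_M:\mathcal V^\nu\to\mathbb R$ be arbitrary functions. There exist a sequence $\omega^*\in\mathcal V^\nu$ and maps $\theta_i:\mathcal V_i^\nu\to\mathcal V^\nu$ such that, for every $i$ and every $a\in\mathcal V_i^\nu$:*

1. *the component of $\theta_i(a)$ belonging to subsystem $i$ is $a$;*
2. *for each $j$, the first $j$ terms of $\theta_i(a)$ depend only on the first $j$ terms of $a$;*
3. *$J_i(\theta_i(a))\le J_i(\omega^*)$.*

*Proof.* Extend $J_i$ to shorter sequences $\omega$ by backward recursion,
$$
J_i(\omega)=\max_{c\in\mathcal V_i}\ \min_{b\in\mathcal V:\ b_i=c}J_i(\omega b),
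$$
where $\omega b$ is $\omega$ followed by $b$.

Build $\theta_i(a)$ from the empty sequence $\emptyset$. When the next term of $a$ is $c$, append a minimizing $b$ with $b_i=c$, breaking ties by a fixed rule. Properties 1 and 2 hold. The value of $J_i$ never increases, so $J_i(\theta_i(a))\le J_i(\emptyset)$.

Build $\omega^*$ from $\emptyset$ as follows. At the current sequence $\omega$, let $b_i^*$ be a maximizing $c$ in the formula for $J_i(\omega)$, separately for each $i$. Since $\mathcal V$ is a product, $b^*=[b_i^*]$ belongs to $\mathcal V$ and can be appended. For every $i$,
$$
J_i(\omega b^*)\ge\min_{b:\ b_i=b_i^*}J_i(\omega b)=J_i(\omega).
$$
Hence $J_i(\omega^*)\ge J_i(\emptyset)$ for all $i$ simultaneously, which gives property 3. ∎

For the rest of this section, let Assumptions 1–3 hold and fix a centralized policy with margin $\varepsilon\ge0$. Write $\mathbf y^c[\omega]$ for its trajectory from $\mathbf x(0)$ under a disturbance sequence $\omega$. The true disturbance $\mathbf w$ is taken to be a vertex sequence.

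Splitting $F\mathbf y=\sum_iF_iy_i$ by columns puts (5a) in the form
$$
\mathbf s(k+1)-\mathbf s(k)=\sum_i\varphi_i(y_i(k),w_i(k)), \tag{10}
$$
where $\varphi_i(y_i,w_i)$ is the sum of $\Delta t\,F_iy_i$ and the vector $w_i^s$ padded with zeros. The increment (10) has norm at most $2\beta\Delta t$ whenever $\mathbf y(k)\in\mathcal Y$.

For a slow state error $\sigma$, define
$$
\Phi(\sigma)=\frac1\eta\ln\sum_l\big(e^{\eta\sigma_l}+e^{-\eta\sigma_l}\big),\qquad
\eta=\sqrt{\frac{\ln 2n}{8\Delta t_0}},
$$
with $\Phi=0$ if there are no slow states. Then $\|\sigma\|\le\Phi(\sigma)$ and $\Phi(0)\le\eta^{-1}\ln2n$, and $\nabla\Phi$ has $1$-norm at most one. The second derivative of $\Phi$ in a direction $\xi$ is $\eta$ times the variance of a random variable with values $\pm\xi_l$. Therefore
$$
\Phi(\sigma+\xi)\le\Phi(\sigma)+\nabla\Phi(\sigma)^\top\xi+\tfrac\eta2\|\xi\|^2. \tag{11}
$$

**Guide.** The guide is a centralized trajectory $\mathbf y^g=\mathbf y^c[\mathbf w^g]$ whose disturbance is chosen one period at a time. Suppose that $\mathbf w^g$ has been chosen before time $q\nu$, and set
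$$
\sigma(q)=\mathbf s(q\nu)-\mathbf s^g(q\nu),\qquad p_q=\nabla\Phi(\sigma(q)).
$$
For a vertex sequence $\omega$ on $I_q$, let $\mathbf w^g\omega$ denote the past guide disturbance followed by $\omega$. Apply Lemma 1 to
$$
J_i(\omega)=\sum_{k\in I_q}p_q^\top\varphi_i\big(y_i^c[\mathbf w^g\omega](k),\,\omega_i(k)\big), \tag{12}
$$
and set $\mathbf w^g=\omega^*$ on $I_q$.

**Local simulations.** Let $\mathbf y^{q,i}$ be the centralized trajectory under the following disturbance:

- before time $q\nu$, it equals $\mathbf w^g$;
- on $I_q$, it is $\theta_i$ applied to the true local disturbance $w_i$;
- on $I_{q+1}$, if this period exists, its $i$th component is the true $w_i$ and its other components are fixed vertices.

Set $\mathbf y^{-1,i}=\mathbf y^{0,i}$. During period $q$, both $\mathbf y^{q,i}$ and $\mathbf y^{q-1,i}$ are thus driven by the true $w_i$.

**Policy.** Let $L=\lceil\sqrt\nu\,\rceil\le\nu$ and $\alpha_q(k)=\min\{1,(k-q\nu)/L\}$. For $k\in I_q$, define
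$$
\tilde{\mathbf y}^i(k)=\alpha_q(k)\mathbf y^{q,i}(k)+(1-\alpha_q(k))\mathbf y^{q-1,i}(k),\qquad
v_i(k)=\tilde u_i^i(k)-K_i\tilde x_i^i(k). \tag{13}
$$
The same mixture defines $\tilde{\mathbf x}^i((q+1)\nu)=\mathbf x^{q,i}((q+1)\nu)$, which agrees with the value given by the next period.

The guide up to the end of period $q$ and the maps $\theta_i$ are determined by the true disturbances before $q\nu$. By property 2 of Lemma 1, the only further data used in (13) are the values of $w_i$ before $k$. Hence (13) is a hierarchical policy. The next two lemmas concern the trajectory $\mathbf y$ that it produces. Let
$$
\rho_q=\max_{0\le r\le q}\Phi(\sigma(r)),\qquad \zeta=8\beta\Delta t_0+2\nu^{-1/2}+2\chi.
$$

**Lemma 2.** *Let $k\in[q\nu,(q+1)\nu]$ and suppose that $\mathbf y(j)\in\mathcal Y$ for all $j<k$. Then $\|x_i(k)-\tilde x_i^i(k)\|\le\beta^2(\rho_q+\zeta)$ for every $i$. If $k\in I_q$, then also*
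$$
\|y_i(k)-\tilde y_i^i(k)\|\le\beta^3(\rho_q+\zeta).
$$

*Proof.* Consider $j\le k$ with $j\in[r\nu,(r+1)\nu]$ and $r\le q$. The bound on the increment (10) gives
$$
\|\mathbf s(j)-\mathbf s(r\nu)\|\le2\beta\Delta t_0,\qquad
\|\mathbf s^{r,i}(j)-\mathbf s^g(r\nu)\|\le2\beta\Delta t_0,\qquad
\|\mathbf s^{r-1,i}(j)-\mathbf s^g(r\nu)\|\le6\beta\Delta t_0.
$$
For $r\ge1$, the last estimate holds because $\mathbf s^{r-1,i}$ and $\mathbf s^g$ agree at time $(r-1)\nu$. For $r=0$, it follows from the second estimate. Since $\|\sigma(r)\|\le\rho_q$,
$$
\|\mathbf s(j)-\tilde{\mathbf s}^i(j)\|\le\rho_q+8\beta\Delta t_0. \tag{14}
$$

Let $e_i=f_i-\tilde f_i^i$, so that $e_i(0)=0$ and $u_i-\tilde u_i^i=K_i^fe_i$. The disturbance $w_i^f$ is common to the true system and both simulations, and therefore cancels. For $j\in I_r$ with $j<k$, equation (5b) gives
$$
\begin{aligned}
e_i(j+1)={}&(A_i^f+B_i^fK_i^f)e_i(j)+G_i\big(\mathbf s(j)-\tilde{\mathbf s}^i(j)\big)+E_i\big(\mathbf y(j)-\tilde{\mathbf y}^i(j)\big)\\
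&-\big(\alpha_r(j+1)-\alpha_r(j)\big)\big(f_i^{r,i}(j+1)-f_i^{r-1,i}(j+1)\big).
\end{aligned}
$$
By (14) and $\mathcal Y\subseteq\mathcal B$, the three forcing terms have total norm at most
$$
\beta(\rho_q+8\beta\Delta t_0)+2\chi+2/L\le\beta(\rho_q+\zeta).
$$
The summability bound in Assumption 3 now gives $\|e_i(k)\|\le\beta^2(\rho_q+\zeta)$. Both claims follow from this estimate, (14), and $\|K_i^f\|\le\beta$. ∎

**Lemma 3.** *Define*
$$
\varepsilon_0=6\beta^3e^{\beta^4t_F}\Big(\sqrt{\Delta t_0\ln2n}+4\beta\Delta t_0+\nu^{-1/2}+\chi\Big). \tag{15}
$$
*If $\mathbf y(j)\in\mathcal Y$ for all $j<q\nu$, then $\beta^3(\rho_q+\zeta)\le\varepsilon_0$.*

*Proof.* Fix $r<q$, and let $J_i,\theta_i,\omega^*$ be those of period $r$. By (10) and (12),
$$
p_r^\top\big(\sigma(r+1)-\sigma(r)\big)
=\sum_i\big(J_i(\theta_i(w_i))-J_i(\omega^*)\big)
+\Delta t\sum_{k\in I_r}p_r^\top F\,\big[y_i(k)-y_i^{r,i}(k)\big],
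$$
where the square brackets stack the subsystem vectors. The first sum is nonpositive by Lemma 1.

By Lemma 2 and (13), the stacked vector has norm at most $\beta^3(\rho_r+\zeta)+2(1-\alpha_r(k))$. Moreover, $\sum_{k\in I_r}(1-\alpha_r(k))\le L\le2\sqrt\nu$. Since $p_r$ has $1$-norm at most one,
$$
p_r^\top\big(\sigma(r+1)-\sigma(r)\big)\le\beta^4\Delta t_0\big(\rho_r+\zeta+4\nu^{-1/2}\big)\le\beta^4\Delta t_0(\rho_r+3\zeta).
$$
Also $\|\sigma(r+1)-\sigma(r)\|\le4\beta\Delta t_0$, so (11) yields
$$
\rho_{r+1}\le\rho_r+\beta^4\Delta t_0\,(\rho_r+3\zeta+8\eta\Delta t_0).
$$
The quantity in parentheses therefore grows by a factor of at most $1+\beta^4\Delta t_0$ per period. Hence
$$
\rho_q+\zeta\le e^{\beta^4t_F}\Big(\frac{\ln2n}{\eta}+8\eta\Delta t_0+3\zeta\Big)
\le e^{\beta^4t_F}\Big(6\sqrt{\Delta t_0\ln2n}+3\zeta\Big).
$$
Multiplying by $\beta^3$ gives the claim. ∎

## 6 Hierarchical Control Feasibility

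The next three lemmas use only Assumptions 1 and 2.

**Lemma 4.** *If (8) is feasible at time $q\nu$, then Algorithm 1 keeps (9) feasible for every $i$ and every $k\in I_q$. The realized values of $v_i$ and $\mathbf z^i$ satisfy (9b) and (9c).*

*Proof.* Feasibility at $k=q\nu$ is the constraint (8c). Suppose that a feasible tree is used at time $k$. Its root gives (9b) for the realized values.

Write the realized disturbance as a convex combination $w_i(k)=\sum_{c\in\mathcal V_i}\lambda_cc$. By (6), $\mathbf z^i(k+1)$ is the same combination of the predicted successor states. The subtree following $c$ is feasible from the successor associated with $c$. Since (9) is affine in the initial state and the inputs, the combination of these subtrees with weights $\lambda_c$ is feasible from $\mathbf z^i(k+1)$. At the last step of the period, the same combination gives (9c). ∎

**Lemma 5.** *If $\mathbf x(q\nu)\in\mathcal R_q$, then Algorithm 1 gives $\mathbf y(k)\in\mathcal Y$ for all $k\in I_q$ and $\mathbf x((q+1)\nu)\in\mathcal R_{q+1}$.*

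*Proof.* By (4), (7), Lemma 4, and (8a),
$$
H\mathbf y(k)\le HC_KA_K^{k-q\nu}\mathbf x(q\nu)+\sum_i\delta_i(k)\le h.
$$
In the same way, (7), (9c), and (8b) give $H_{q+1}\mathbf x((q+1)\nu)\le h_{q+1}$. ∎

**Lemma 6.** *If a hierarchical policy satisfies (2) for every vertex sequence, then $\mathbf x(0)\in\mathcal R_0$.*

*Proof.* It is shown by backward induction that every state $\mathbf x(q\nu)$ reached by the policy under a vertex sequence belongs to $\mathcal R_q$. This holds for $q=N_0$ by (2).

Assume the claim for $q+1$ and fix a vertex sequence before time $q\nu$. On $I_q$, each $v_i$ is then a causal function of $w_i$ alone, so it is an input tree for (9). Define each entry of $\delta_i$ as the maximum of the corresponding left-hand side of (9b) or (9c) over the vertex sequences of subsystem $i$. Then (8c) holds.

Consider one row of (8a) at one time $j$. For each $i$, choose a local vertex sequence that attains the corresponding entry of $\delta_i(j)$. These $M$ sequences can occur together because $\mathcal V$ is a product. Under that disturbance, (4) and (7) show that the left-hand side of the row equals the same row of $H\mathbf y(j)$. The row therefore holds by (2). The same argument, with the induction hypothesis in place of (2), gives (8b). Thus $\mathbf x(q\nu)\in\mathcal R_q$. ∎

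**Theorem 1.** *Under Assumptions 1 and 2, $\mathbf P_0(\mathbf x(0))$ is feasible if and only if some hierarchical policy, in the sense of Definition 1, satisfies (2) for all disturbances. In that case, every problem $\mathbf P_0$ and $\mathbf P_i$ encountered by Algorithm 1 is feasible, and the closed-loop system satisfies the state, input, and terminal constraints (2). This holds for all disturbances and all choices of feasible solutions.*

*Proof.* If $\mathbf x(0)\in\mathcal R_0$, induction on $q$ with Lemmas 4 and 5 gives feasibility of all problems, $\mathbf y(k)\in\mathcal Y$ for $k<k_F$, and $\mathbf x(k_F)\in\mathcal T$. When solutions are selected by a fixed rule from the data of (8) and (9), Algorithm 1 is itself a hierarchical policy. The converse is Lemma 6. ∎

For $\mathcal W=\{0\}$, every input sequence is a hierarchical policy. Theorem 1 then applies whenever a trajectory satisfying (2) exists, and so it covers every system and initial condition covered by Theorem 1 of [1]. With disturbances, the main result replaces the initial feasibility hypothesis by a property of the control task.

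**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that some centralized policy has margin $\varepsilon\ge\varepsilon_0$ from $\mathbf x(0)$, with $\varepsilon_0$ given by (15). Then every problem encountered by Algorithm 1 is feasible, including $\mathbf P_0(\mathbf x(0))$, and the closed-loop system satisfies (2) for all disturbances.*

*Proof.* Apply the hierarchical policy (13) under any vertex sequence. Let $k\in I_q$ and suppose that $\mathbf y(j)\in\mathcal Y$ for all $j<k$. Lemmas 2 and 3 give
$$
\|y_i(k)-\tilde y_i^i(k)\|\le\varepsilon\qquad\text{for all }i.
$$
The vector $\tilde{\mathbf y}^i(k)$ is a convex combination of two outputs of the centralized policy. By convexity and the product structure of $\mathcal Y$, it follows that $\tilde y_i^i(k)\oplus\varepsilon\mathcal B\subseteq\mathcal Y_i$. Hence $\mathbf y(k)\in\mathcal Y$, and by induction this holds for all $k<k_F$.

At the final time, Lemmas 2 and 3 with $q=N_0-1$ give $\|x_i(k_F)-\tilde x_i^i(k_F)\|\le\varepsilon$. The terminal margin then gives $x_i(k_F)\in\mathcal T_i$.

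Lemma 6 now shows that $\mathbf P_0(\mathbf x(0))$ is feasible, and Theorem 1 completes the proof. ∎

For fixed $\beta$ and $t_F$, there is consequently a constant $C'$ with the following property. If $0<\varepsilon\le1$, $\nu\ge C'\varepsilon^{-2}$, and $\chi\le\varepsilon/C'$, then
$$
N_0\ge C'\varepsilon^{-2}\ln2n \tag{16}
$$
upper-level updates suffice for every task that has a centralized policy with margin $\varepsilon$. This number does not grow as the fast time step is reduced.

## 7 Necessary Number of Upper-Level Updates

The lower bound applies to a wider class of controllers than the hierarchical policies. A controller *communicates only at upper-level updates* if, for $k\in I_q$, the input $u_i(k)$ is an arbitrary function of:

- the local data $x_i(0),\dots,x_i(k)$ and $w_i(0),\dots,w_i(k-1)$;
- the system data $\mathbf x(0),\dots,\mathbf x(q\nu)$ and $\mathbf w(0),\dots,\mathbf w(q\nu-1)$.

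The proof uses the following consequence of the inclusion theorem for random polytopes of Litvak, Pajor, Rudelson, and Tomczak-Jaegermann [17, Section 4]. For $n_s\ge2^d$, it holds trivially by using all sign vectors.

**Lemma 7** ([17]). *There are absolute constants $C_1>1$ and $c_1\in(0,1]$ with the following property. Whenever $n_s\ge C_1d$, there is a matrix $R\in\{-1,1\}^{n_s\times d}$ such that the convex hull of its rows and their negatives contains $c_1\lambda$ for every $\lambda\in\mathbb R^d$ with $\|\lambda\|\le1$ and $\|\lambda\|_2^2\le\ln(n_s/d)$.*

In particular, $\|R\xi\|\ge c_1\lambda^\top\xi$ for all such $\lambda$ and all $\xi\in\mathbb R^d$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds. Let $t_F=1$, $N_0\ge1$, $\nu\ge14$, and $n\ge CN_0^2$. There is a system with $n$ states that satisfies Assumptions 1–3 with $\beta=2$ and $\chi=0$, and an initial state, such that:*

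1. *a centralized policy has margin $\varepsilon=c\min\{1,\sqrt{\Delta t_0\ln2n}\}$;*
2. *every controller that communicates only at upper-level updates violates (2) for some disturbance sequence.*

*Proof.* Set $\kappa=\min\{1,\sqrt{\Delta t_0\ln2n}\}$ and $\varepsilon=c_1\kappa/800$.

*The system.* Let $\mathcal A=\{0,\dots,N_0-1\}\times\{1,2,3,4\}$ be a set of symbols. For $a\in\mathcal A$, let $t(a)$ be its first entry and let $\mathbf 1_a\in\mathbb R^{\mathcal A}$ be its unit vector. Define
$$
g(a,b)=\big(\mathbf 1_a,\ \mathbf 1_b,\ \operatorname{sgn}(t(a)-t(b))\big)\in\mathbb R^d,\qquad d=8N_0+1,
$$
with $\operatorname{sgn}0=0$. Put $n_s=n-16N_0$. For a sufficiently large $C$,
$$
\frac{n_s}{d}\ge\frac{n}{18N_0}\ge\max\{C_1,\sqrt{2n}\}.
$$
Take $R$ from Lemma 7, and note that $\|Rg(a,b)\|\le3$.

Subsystems $i=1,2$ have fast states $\mu_i,r_i\in\mathbb R^{\mathcal A}$ and inputs $u_i=(u_i',u_i'')\in\mathbb R^{n_s}\times\mathbb R^{\mathcal A}$. Subsystem 3 has the slow state $\mathbf s\in\mathbb R^{n_s}$ and has no input or disturbance. The dynamics are
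$$
\mu_i(k+1)=w_i(k),\qquad r_i(k+1)=u_i''(k)-\mu_i(k),\qquad
\mathbf s(k+1)=\mathbf s(k)+\Delta t\,\big(u_1'(k)-u_2'(k)\big),
$$
where $w_i(k)\in\operatorname{conv}\{\tfrac12\mathbf 1_a:a\in\mathcal A\}$. The state and terminal constraints are $\|\mu_i\|\le1$, $\|r_i\|\le\varepsilon$, and $\|\mathbf s\|\le\varepsilon$. With convex hulls taken over $a,b\in\mathcal A$, the input sets are
$$
\mathcal U_1=\operatorname{conv}\big\{(\tfrac16Rg(a,b),\tfrac12\mathbf 1_a)\big\}\oplus\varepsilon\mathcal B,\qquad
\mathcal U_2=\operatorname{conv}\big\{(\tfrac16Rg(a,b),\tfrac12\mathbf 1_b)\big\}\oplus\varepsilon\mathcal B.
$$
Initially, $\mathbf s=0$, $r_i=0$, and $\mu_i=\frac12\mathbf 1_a$ for some fixed symbol $a$. Assumption 3 holds with $K=0$, $\beta=2$, and $\chi=0$, since $\|F\|=2$, $\|A_i^f\|=1$, and $(A_i^f)^2=0$.

*A centralized policy.* In both convex hulls, give the pair $(a,b)$ the weight $4\mu_{1,a}(k)\mu_{2,b}(k)$. These weights are nonnegative and sum to one. They give $u_1'=u_2'$ and $u_i''=\mu_i$, so $\mathbf s$ and $r_i$ remain zero. This policy has margin $\varepsilon$.

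*Consequences of constraint satisfaction.* Suppose that a controller communicating only at upper-level updates satisfies (2) for all disturbances. Choose symbols $a_q,b_q$ with $t(a_q)=t(b_q)=q$, and apply $w_1=\frac12\mathbf 1_{a_q}$ and $w_2=\frac12\mathbf 1_{b_q}$ throughout period $q$.

Since $u_1(k)\in\mathcal U_1$, it is within $\varepsilon$ of a convex combination of the listed points. Select the weights $\pi_k(a,b)$ as a fixed function of $u_1(k)$. Let $\bar a$ be the symbol stored in $\mu_1(k)$. The constraint on $r_1(k+1)$ gives $\frac12\sum_b\pi_k(\bar a,b)\ge\frac12-2\varepsilon$, so the pairs with $a\ne\bar a$ have total weight at most $4\varepsilon$. Therefore
$$
\gamma_1(k)=\sum_{a,b}\pi_k(a,b)\,g(\bar a,b)\qquad\text{satisfies}\qquad
\|u_1'(k)-\tfrac16R\gamma_1(k)\|\le5\varepsilon.
$$
Define $\gamma_2(k)$ in the same way from $u_2(k)$, replacing $b$ by the symbol stored in $\mu_2(k)$. Let
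$$
\xi=\Delta t\sum_{k<k_F}\big(\gamma_1(k)-\gamma_2(k)\big).
$$
Since $k_F\Delta t=1$ and $\|\mathbf s(k_F)\|\le\varepsilon$, every choice of symbols gives
$$
\|R\xi\|\le6(\varepsilon+10\varepsilon)=66\varepsilon. \tag{17}
$$

*A violating disturbance.* Choose the second entries of all $a_q,b_q$ independently and uniformly at random, and set
$$
\lambda=\Big(\sum_q\mathbf 1_{a_q},\ -\sum_q\mathbf 1_{b_q},\ \tfrac12\Big).
$$
With $\mathbb 1$ denoting an indicator,
$$
\lambda^\top g(a,b)=\mathbb 1\{a=a_{t(a)}\}-\mathbb 1\{b=b_{t(b)}\}+\tfrac12\operatorname{sgn}(t(a)-t(b)).
$$

Let $k\in I_q$ with $k>q\nu$, so that the stored symbols are $a_q$ and $b_q$. The state of subsystem 1 is not affected by the other subsystems. Hence $\pi_k$ depends only on $a_0,\dots,a_q$ and $b_0,\dots,b_{q-1}$. Condition on these symbols and consider a fixed $b\in\mathcal A$.

- If $t(b)<q$, then $\lambda^\top g(a_q,b)\ge\frac12$.
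- If $t(b)\ge q$, then $b=b_{t(b)}$ has conditional probability $\frac14$. The conditional mean of $\lambda^\top g(a_q,b)$ is at least $1-\frac14-\frac12=\frac14$.

Thus $\mathbb E\,\lambda^\top\gamma_1(k)\ge\frac14$. The symmetric argument gives $\mathbb E\,\lambda^\top\gamma_2(k)\le-\frac14$. At the remaining times $k=q\nu$, the bound $|\lambda^\top g|\le\frac32$ gives $\lambda^\top(\gamma_1(k)-\gamma_2(k))\ge-3$. Since $\nu\ge14$,
$$
\mathbb E\,\lambda^\top\xi\ge\frac{(\nu-1)/2-3}{\nu}\ge\frac14.
$$

Fix symbols for which $\lambda^\top\xi\ge\frac14$. Because $\|\lambda\|\le1$, $\|\lambda\|_2^2\le3N_0$, and $\Delta t_0=1/N_0$, the vector $\kappa\lambda/\sqrt6$ has $\infty$-norm at most one and squared Euclidean norm at most $\frac12\ln2n\le\ln(n_s/d)$. Lemma 7 gives
$$
\|R\xi\|\ge\frac{c_1\kappa}{4\sqrt6}>80\varepsilon,
$$
which contradicts (17). The theorem follows with $c=c_1/800$. ∎

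In particular, let $\varepsilon\le c$ and $n\ge C\varepsilon^{-4}\ln^2 2n$. Then no number of updates $N_0\le c^2\varepsilon^{-2}\ln2n$ suffices for all such systems with centralized margin $\varepsilon$, however large $\nu\ge14$ is. In this range, (16) is optimal up to a constant factor.

## 8 Conclusions

Tubes that bound the influence of each lower-level controller give recursive feasibility and robust constraint satisfaction from every initial state at which a hierarchical policy, as defined here, can succeed. For slowly coupled subsystems with stabilized fast dynamics, this includes every initial state at which a centralized policy has the margin (15). With fixed duration and gain bounds, sufficiently fast local sampling, and negligible fast coupling, on the order of $\varepsilon^{-2}\log n$ upper-level updates suffice for a margin $\varepsilon$. For large systems, this many are also necessary. The constant in (15) grows exponentially with $t_F$. Optimality of the term $\nu^{-1/2}$ has not been proven, nor has optimality of the square-root rate in a fixed state dimension.

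## APPENDIX

**A.1 Size of the control problems**

All constraints in (8) and (9) are linear. Constraint (8c) can be imposed without computing a projection, by adding the variables and constraints of (9) to the upper-level problem. However, the tree of $\mathbf C_i$ has up to $|\mathcal V_i|^\nu$ leaves, its model has $n$ states, and the waysets can have exponentially many facets.

Lemmas 4 and 5 remain valid for smaller polyhedral waysets, provided that $\mathcal R_{N_0}\subseteq\mathcal T$ and (8) is feasible at every point of $\mathcal R_q$. Such a choice preserves recursive feasibility and constraint satisfaction from $\mathcal R_0$. The equivalence in Theorem 1 and the conclusion of Theorem 2 are proven for the waysets of Section 4.

**A.2 Comparison with invariant tubes**

Let $\mathbf S_1$ have states $(s,f)$ and no input, and let $\mathbf S_2$ have state $x_2$ and input $u_2$. For $0<\Delta t<1$, consider
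$$
s(k+1)=(1-\Delta t)s(k)+\Delta t\,\big(f(k)+u_2(k)\big),\qquad f(k+1)=w(k),\qquad x_2(k+1)=0.
$$
Take $|w|\le\frac12$, the constraints $|s|\le\frac14$ and $|f|,|x_2|,|u_2|\le1$, the terminal set $\mathcal T=\mathcal X$, and $\mathbf x(0)=0$. The centralized policy $u_2=-f$ has margin $\frac14$. Assumption 3 holds with $K=0$, $\beta=3$, and $\chi=0$. For fixed $t_F$, Theorem 2 therefore applies once $\Delta t_0$ and $1/\nu$ are small enough.

No block-diagonal gain makes $u_2$ respond to $w$. For every such gain, the constant disturbances $w=\pm\frac12$ drive the error to equilibria with $s=\pm\frac12$. Every nonempty closed RPI set contains both equilibria. Tightening $|s|\le\frac14$ by an RPI set, as in [1], thus gives an empty set at every update rate.

## References

[1] V. Raghuraman and J. P. Koeln. Hierarchical MPC for coupled subsystems using adjustable tubes. arXiv:2202.11228, 2022.

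[2] R. Scattolini. Architectures for distributed and hierarchical model predictive control: a review. *Journal of Process Control*, 19:723–731, 2009.

[3] M. Farina, X. Zhang, and R. Scattolini. A hierarchical multi-rate MPC scheme for interconnected systems. *Automatica*, 90:38–46, 2018.

[4] J. P. Koeln, V. Raghuraman, and B. M. Hencey. Vertical hierarchical MPC for constrained linear systems. *Automatica*, 113:108817, 2020.

[5] M. Kögel, M. Ibrahim, C. Kallies, and R. Findeisen. Safe hierarchical model predictive control and planning for autonomous systems. arXiv:2203.14269, 2022.

[6] R. Moriyasu, C. Amo Alonso, and M. Pavone. Bilevel MPC for linear systems. arXiv:2603.29265, 2026.

[7] W. Lin and E. Bitar. Decentralized control of constrained linear systems via assume-guarantee contracts. arXiv:2004.03262, 2020.

[8] K. Ghasemi, S. Sadraddini, and C. Belta. Compositional synthesis for linear systems via convex optimization of assume-guarantee contracts. arXiv:2208.01701, 2022.

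[9] J. M. Ooi, S. M. Verbout, J. T. Ludwig, and G. W. Wornell. A separation theorem for periodic sharing information patterns in decentralized control. *IEEE Transactions on Automatic Control*, 42(11), 1997.

[10] J. Kornai and T. Lipták. Two-level planning. *Econometrica*, 33(1):141–169, 1965.

[11] P. O. M. Scokaert and D. Q. Mayne. Min-max feedback model predictive control for constrained linear systems. *IEEE Transactions on Automatic Control*, 43(8):1136–1142, 1998.

[12] H. K. Khalil and P. V. Kokotović. Control strategies for decision makers using different models of the same system. *IEEE Transactions on Automatic Control*, 23(2), 1978.

[13] V. Gaitsgory. Limit Hamilton–Jacobi–Isaacs equations for singularly perturbed zero-sum differential games. *Journal of Mathematical Analysis and Applications*, 202, 1996.

[14] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

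[15] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

[16] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[17] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 195(2):491–523, 2005.
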